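\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proj}{\operatorname{\mathbf{Proj}}}
\newcommand{\co}{\operatorname{\mathbf{co}}}
\newcommand{\W}{\mathcal W}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}

\begin{document}
\title{Componentwise Fast Convergence of Multiobjective Inertial Gradient
Systems with General Time Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the multiobjective inertial gradient system with time scaling (MITS), Yin
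proved the rate $O(1/t^2\beta(t))$ for a merit function under three hypotheses:
a growth bound on $\beta$, an additional integral inequality on $\beta$, and a
bound on the Pareto set. We remove the last two, weaken the first, and strengthen
the conclusion. Every bounded trajectory converges to a weakly Pareto optimal
point $x^*$, and the rate holds not only for the merit function but for each
\emph{essential} objective, that is, each objective with positive weight in all
KKT multipliers at $x^*$. Any other objective can converge arbitrarily slowly.
If all objectives are essential, their gaps coincide with the merit function
after a finite time. For a class of scalings containing $t^p$, $0\le p<\alpha-3$,
we determine the exact decay law: the merit function, or the gap of an essential
objective, can stay above a nonincreasing function $\psi$ if and only if
$\int^\infty\sqrt{\beta\psi}\,dt<\infty$. For smooth objectives, the multiobjective
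inertial proximal point method (MIPP) has the corresponding componentwise rate
$O(1/k^2\beta_k)$, with an inequality in place of the prescribed recursion for
$\beta_k$.
\end{abstract}

\section{Introduction}
Throughout, $f_1,\dots,f_m:\R^n\to\R$ are convex functions with $L$-Lipschitz
gradients, and $[m]:=\{1,\dots,m\}$. We look for weakly Pareto optimal solutions of
\begin{equation}\label{MOP}
\min_{x\in\R^n}F(x):=(f_1(x),\dots,f_m(x))^\top .\tag{MOP}
\end{equation}
Gradient methods for \eqref{MOP} go back to Fliege--Svaiter \cite{FS}, and their
continuous model to Attouch--Goudou \cite{AG}. Both take their direction from
$\mathcal C(x):=\co\{\nabla f_i(x):i\in[m]\}$. Progress is usually measured by
the merit function of Tanabe--Fukuda--Yamashita \cite{TFY},
\[
u_0(x):=\sup_{z\in\R^n}\min_{i\in[m]}\big(f_i(x)-f_i(z)\big).
\]
Sonntag--Peitz \cite{SP} extended the inertial system of Su--Boyd--Cand\`es
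\cite{SBC} to \eqref{MOP} and obtained $u_0(x(t))=O(1/t^2)$.

For one objective, Attouch--Chbani--Riahi \cite{ACR} showed that
$\ddot x+\frac\alpha t\dot x+\beta(t)\nabla f_1(x)=0$ has the rate
$O(1/t^2\beta(t))$ whenever
\begin{equation}\label{growth}
\Gamma(t):=(\alpha-3)t\beta(t)-t^2\dot\beta(t)\ge0 .
\end{equation}
Yin \cite{Yin} introduced the multiobjective version
\begin{equation}\label{MITS}
\frac\alpha t\dot x(t)+\proj_{\beta(t)\mathcal C(x(t))+\ddot x(t)}(0)=0.\tag{MITS}
\end{equation}
By \cite[Theorems 4.1 and 4.2]{Yin}, a bounded trajectory starting at rest
converges and satisfies $u_0(x(t))=O(1/t^2\beta(t))$ and $\|\dot x(t)\|=O(1/t)$.
Besides \eqref{growth} for large $t$, the proof needs two hypotheses. The first is
\begin{equation}\label{extra}
(1+\eta)\frac{\Gamma(t)}{2\beta(t)}\le\Omega(t)\int_{t_1}^t\Gamma(s)\,ds
\quad\text{for some $\eta>0$ and all large $t$,}
\end{equation}
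where $\Omega$ is the dissipation coefficient of the energy (see \eqref{defs}).
The second is that the weakly Pareto optimal values below $F(x(1))$ are attained
in a bounded set. Condition \eqref{extra} is there because the potential
$\min_i(f_i(x)-f_i(z))$ in the Lyapunov function may be negative. For the same
reason, \cite[Remark 1]{Yin} leaves open whether $\|\dot x(t)\|=o(1/t)$ when $m>1$.

For the accelerated proximal gradient method with constant step and $\alpha>3$,
the rate $u_0(x_k)=o(1/k^2)$ is obtained by Zhang--Yang \cite{ZY} and Huang
\cite{Huang}. The latter also proves $\|x_k-x_{k-1}\|=o(1/k)$, under the same bound
on the Pareto set. These results control a minimum over the objectives. They give
no rate for a prescribed value $f_i(x(t))$. Such a rate is not to be expected at
first sight, since in general $\nabla f_i(x^*)\ne0$ and $x(t)$ may approach its
limit $x^*$ arbitrarily slowly. We are thus led to two questions.
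\begin{itemize}
\item \textbf{Question-1}: Is the single-objective condition \eqref{growth} alone
enough for the rate and the convergence of \eqref{MITS}?
\item \textbf{Question-2}: Which individual objectives converge at the accelerated
rate, and exactly how fast do they converge?
\end{itemize}

\subsection{Main contribution for Question-1}
We replace the signed potential by the nonnegative function
$\varphi(x):=\min_{\mu\in\Lambda}\ip{\mu}{F(x)-F(x^*)}$, where $\Lambda$ is the set
of KKT multipliers at a cluster point $x^*$. It satisfies $\varphi\ge u_0$. The
resulting Lyapunov function need not be monotone. However, short time averages of
the weights selected by \eqref{MITS} approach $\Lambda$ fast enough to make the
defect summable.
\begin{itemize}
\item \textbf{Fast rate and convergence} (Theorems \ref{thm:rate} and
\ref{thm:conv}). Let $\beta$ be nondecreasing with
$\int_1^\infty[\dot\beta/\beta-(\alpha-3)/t]_+\,dt<\infty$, which is weaker than
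\eqref{growth}. Then every bounded trajectory converges and
\[
\V(t):=\varphi(x(t))+\frac{\|\dot x(t)\|^2}{2\beta(t)}=O\Big(\frac1{t^2\beta(t)}\Big).
\]
Neither \eqref{extra} nor a bound on the Pareto set is needed. If
$\limsup t\dot\beta/\beta<\alpha-3$, then $O$ becomes $o$, which answers the
question of \cite[Remark 1]{Yin}.
\item \textbf{Proximal method} (Theorem \ref{thm:MIPP}). The discrete scheme of
\cite{Yin} converges, with rate $O(1/k^2\beta_k)$, for nondecreasing step sizes
satisfying the inequality of \cite{ACR}. In \cite{Yin} equality is required.
\end{itemize}

\subsection{Main contribution for Question-2}
Call $f_i$ \emph{essential} at $x^*$ if $\mu_i>0$ for every $\mu\in\Lambda$. For
$m=2$, both objectives are essential unless $x^*$ minimizes one of them.
\begin{itemize}
\item \textbf{Componentwise rates} (Theorems \ref{thm:comp} and \ref{thm:sharp}).
Each essential objective satisfies $|f_i(x(t))-f_i(x^*)|=O(1/t^2\beta(t))$. An
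objective that is not essential can converge arbitrarily slowly, whatever the
configuration of the gradients at $x^*$.
\item \textbf{Finite-time identification} (Theorem \ref{thm:comp}). If all
objectives are essential, then $F(x(t))-F(x^*)=u_0(x(t))(1,\dots,1)^\top$ for all
large $t$.
\item \textbf{Exact decay law} (Theorem \ref{thm:length} and Corollary
\ref{cor:law}). If $t\dot\beta/\beta\to p<\alpha-3$, then
$\int_1^\infty\sqrt{\beta\V}\,dt<\infty$. This integrability is the only
restriction on how slowly $u_0$ and the essential objectives can decay.
\end{itemize}
The contribution concerns $m\ge2$. For $m=1$, $\varphi$ is the usual objective
gap, and an integral growth condition of the above form appears in \cite{Resc}.
As in \cite{Yin}, the trajectory is assumed to be bounded. Our constants depend on
the problem and the trajectory, and no uniform worst-case bound is claimed.

\subsection{Organization}
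Section \ref{sec:pre} introduces multipliers and the function $\varphi$.
Section \ref{sec:sol} records the basic inequalities for \eqref{MITS}, and
Section \ref{sec:asy} contains its asymptotic analysis. Section \ref{sec:algo}
treats the proximal method. Section \ref{sec:sharp} shows that the results are
sharp, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Inequalities between vectors are componentwise, $\mathbf 1:=(1,\dots,1)^\top$,
$\Delta^m$ is the unit simplex of $\R^m$, and $r_+:=\max\{r,0\}$. We fix
$\alpha\ge3$ and put $a:=\alpha-1$. The letter $C$ denotes a positive constant that
may change from line to line. It may depend on the problem, the parameters and the
trajectory, but never on time or on a running index.

\subsection{Pareto optimality}
A point $x^*$ is \emph{weakly Pareto optimal} if no $z$ satisfies $F(z)<F(x^*)$.
For convex differentiable objectives this is equivalent to $0\in\mathcal C(x^*)$.
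Fix such a point and put $F^*:=F(x^*)$. Its set of multipliers is
\begin{equation}\label{Lambda}
\begin{aligned}
\Lambda&:=\Big\{\mu\in\Delta^m:\sum_i\mu_i\nabla f_i(x^*)=0\Big\}\\
&=\{\mu\in\Delta^m:\ip{\mu}{F(z)-F^*}\ge0\text{ for all }z\in\R^n\}.
\end{aligned}
\end{equation}
It is nonempty and compact, and it depends only on $F^*$.

\begin{definition}
The objective $f_i$ is \emph{essential} at $x^*$ if
$c_i:=\min_{\mu\in\Lambda}\mu_i>0$. For $m\ge2$, this means that $x^*$ is no longer
weakly Pareto optimal when $f_i$ is deleted from \eqref{MOP}.
\end{definition}

The next lemma is a one-sided error bound in the spirit of Hoffman \cite{Hof}.

\begin{lemma}\label{lem:mult}
There is a constant $C$ with the following property. Let $\vartheta\in\Delta^m$ and
$\delta\ge0$ satisfy $\ip{\vartheta}{F(z)-F^*}\ge-\delta$ whenever $\|z-x^*\|\le1$.
Then $\vartheta\ge(1-\varepsilon)\mu$ for some $\mu\in\Lambda$ and some
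$\varepsilon\in[0,1]$ with $\varepsilon\le C\sqrt\delta$.
\end{lemma}
\begin{proof}
Put $b_i:=\nabla f_i(x^*)$, $b:=\sum_i\vartheta_ib_i$ and
$L':=\max\{L,\max_i\|b_i\|\}$. At $z=x^*-b/L'$ the descent lemma gives
$\ip{\vartheta}{F(z)-F^*}\le-\|b\|^2/(2L')$. Hence $\|b\|\le\sqrt{2L'\delta}$.

Choose $c>0$ such that, for every nonempty $I\subseteq[m]$, the set
$\co\{b_i:i\in I\}$ either contains $0$ or has distance at least $c$ from $0$. Let
$\nu$ maximize $\sum_i\nu_i$ on the compact set
$\{\nu:0\le\nu\le\vartheta,\ \sum_i\nu_ib_i=0\}$, and put
$\varepsilon:=1-\sum_i\nu_i$. Then $\nu=(1-\varepsilon)\mu$ with $\mu\in\Lambda$
(any $\mu$ will do if $\varepsilon=1$). Suppose $\varepsilon>0$, and let
$I:=\{i:\nu_i<\vartheta_i\}$. By maximality, $0\notin\co\{b_i:i\in I\}$. Therefore
$\|b\|=\|\sum_{i\in I}(\vartheta_i-\nu_i)b_i\|\ge c\varepsilon$.
\end{proof}

\subsection{Merit function}
With $F^*$ and $\Lambda$ as above, define
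\begin{equation}\label{phi}
\varphi(x):=\min_{\mu\in\Lambda}\ip{\mu}{F(x)-F^*}.
\end{equation}
This function is locally Lipschitz. For $\mu\in\Lambda$ and any $z$,
\eqref{Lambda} gives
$\min_i(f_i(x)-f_i(z))\le\ip{\mu}{F(x)-F(z)}\le\ip{\mu}{F(x)-F^*}$. Consequently,
\begin{equation}\label{dom}
0\le u_0(x)\le\varphi(x)\qquad\text{for all }x\in\R^n .
\end{equation}

\section{Solutions and auxiliary lemmas}\label{sec:sol}
From now on, $\beta\in C^1([1,\infty))$ is positive and nondecreasing.

\subsection{Solution trajectories}
A \emph{trajectory} is a function $x\in C^1([1,\infty);\R^n)$ with locally
absolutely continuous derivative that satisfies \eqref{MITS} almost everywhere. The
initial velocity is arbitrary. Trajectories exist for all initial data by
\cite[Theorem 3.1]{Yin}. Our results apply to every bounded one.

By the variational characterization of the projection, \eqref{MITS} holds at time
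$t$ if and only if there is $\theta(t)\in\Delta^m$ such that
$g:=\sum_i\theta_i\nabla f_i(x)$ satisfies
\begin{equation}\label{char}
\ddot x+\frac\alpha t\dot x+\beta g=0,\qquad
\ip{g}{\dot x}=\max_{i\in[m]}\ip{\nabla f_i(x)}{\dot x}.
\end{equation}
By Filippov's measurable selection lemma, we may take $\theta$ measurable.

\subsection{Auxiliary functions and lemma}
For a trajectory $x$ and a point $z\in\R^n$, set
\begin{equation}\label{defs}
\begin{gathered}
\W(t):=F(x(t))+\frac{\|\dot x(t)\|^2}{2\beta(t)}\mathbf 1,\qquad
\Omega(t):=\frac{\alpha}{t\beta(t)}+\frac{\dot\beta(t)}{2\beta(t)^2},\\
G_z(t):=t\ip{x(t)-z}{\dot x(t)}+\frac a2\|x(t)-z\|^2 .
\end{gathered}
\end{equation}
(The second term of $\Omega$ is printed as $\dot\beta/2\beta$ in \cite{Yin}. The
computation below gives $\dot\beta/2\beta^2$.)

\begin{lemma}\label{lem:basic}
For all $i\in[m]$, all $z\in\R^n$ and almost all $t$,
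\begin{align}
\dot\W_i&\le-\Omega\|\dot x\|^2,\label{energy}\\
\dot G_z&\le\tfrac32t\|\dot x\|^2-t\beta\ip{\theta}{\W-F(z)}.\label{virial}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{char},
$\dot\W_i=\ip{\nabla f_i(x)-g}{\dot x}-\Omega\|\dot x\|^2\le-\Omega\|\dot x\|^2$.
Moreover $\dot G_z=t\|\dot x\|^2-t\beta\ip{g}{x-z}$, and convexity gives
\[
\ip{g}{x-z}\ge\ip{\theta}{F(x)-F(z)}=\ip{\theta}{\W-F(z)}-\frac{\|\dot x\|^2}{2\beta}.
\qedhere
\]
\end{proof}
In particular $F(x(t))\le\W(1)$. So all trajectories are bounded if, for instance,
one objective is coercive.

\section{Asymptotic and convergence analysis}\label{sec:asy}
The following assumption is in force throughout this section.

\begin{assum}\label{A1}
The function $\kappa(t):=[\dot\beta(t)/\beta(t)-(\alpha-3)/t]_+$ is integrable on
$[1,\infty)$.
\end{assum}

Put $B(t):=t^2\beta(t)$. Then $\dot B=at\beta-\Gamma=at\beta-\Gamma_+ +\kappa B$, so
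\begin{equation}\label{doubling}
(t/s)^2B(s)\le B(t)\le(t/s)^a\exp\Big(\int_s^t\kappa\Big)B(s),\qquad1\le s\le t .
\end{equation}

\begin{example}
Assumption \ref{A1} holds whenever \eqref{growth} holds for large $t$. It does not
imply \eqref{extra}. To see this, let $\alpha>3$ and let
$p:[1,\infty)\to[0,\alpha-3]$ be smooth, equal to $\alpha-3$ outside the intervals
$[2^j,2^j+1]$, $j\ge1$, and zero at their midpoints. Take
$\beta(t)=\exp\int_1^tp(s)s^{-1}ds$. Then $\Gamma\ge0$ and
$\int_1^t\Gamma=O(t\beta(t))$. At the midpoints $\dot\beta=0$, so the left side of
\eqref{extra} grows like $t$ while the right side stays bounded.
\end{example}

\subsection{Fast convergence}
We first identify the limit of the objective values.

\begin{lemma}\label{lem:limit}
Let $x$ be a bounded trajectory. Then $\W(t)$ decreases to a vector $F^*$,
$\int_1^\infty\Omega\|\dot x\|^2dt<\infty$, and $\|\dot x\|^2/\beta\to0$. Every
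cluster point $z$ of $x$ is weakly Pareto optimal and satisfies $F(z)=F^*$.
\end{lemma}
\begin{proof}
Since $F(x(t))$ is bounded, \eqref{energy} gives the first two claims and the bound
$\|\dot x\|^2\le C\beta$. Suppose that $F(z)\le F^*-c\mathbf 1$ for some
$z\in\R^n$ and $c>0$. We have $|G_z|\le C\sqrt B$ and $t\le B(t)\Omega(t)$.
Integrating \eqref{virial} over $[t,2t]$ and using \eqref{doubling}, we get
\[
c\,B(t)\ln2\le C\sqrt{B(t)}+CB(t)\int_t^{2t}\Omega\|\dot x\|^2ds=o(B(t)),
\]
which is absurd. Hence no $z$ satisfies $F(z)<F^*$.

Now let $x(t_k)\to z$ with $t_k\to\infty$. Then
$\|\dot x(t_k)\|^2/2\beta(t_k)=\W_1(t_k)-f_1(x(t_k))$ has a limit $c\ge0$, and
$F(z)=F^*-c\mathbf 1$. Thus $c=0$. As $x$ is bounded, the remaining claims follow.
\end{proof}

All cluster points therefore share the same $\Lambda$ and $\varphi$. Define
\[
\V(t):=\varphi(x(t))+\frac{\|\dot x(t)\|^2}{2\beta(t)}
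=\min_{\mu\in\Lambda}\ip{\mu}{\W(t)-F^*},\qquad Y(t):=B(t)\V(t).
\]
By \eqref{energy} and Lemma \ref{lem:limit}, $\dot\V\le-\Omega\|\dot x\|^2$ almost
everywhere and $\V(t)\downarrow0$. For a cluster point $z$, our Lyapunov function is
\[
\E_z(t):=Y(t)+aG_z(t)=B(t)\varphi(x(t))+\tfrac12\|a(x(t)-z)+t\dot x(t)\|^2 .
\]
It is nonnegative, and $Y\le2\E_z+C$ because $x$ is bounded.

\begin{lemma}\label{lem:lyap}
For every cluster point $z$ of a bounded trajectory and almost all $t$,
\begin{align}
\dot Y&\le\dot B\,\varphi(x)-at\|\dot x\|^2,\label{dY}\\
\dot\E_z+\Gamma_+\varphi(x)&\le\kappa Y+at\beta\big(\V-\ip{\theta}{\W-F^*}\big).\label{dE}
\end{align}
\end{lemma}
\begin{proof}
We have $\dot Y\le\dot B\V-B\Omega\|\dot x\|^2$ and $\dot B/(2\beta)-B\Omega=-at$.
This is \eqref{dY}. Inserting $\dot B=at\beta-\Gamma_+ +\kappa B$ and using
$B\varphi(x)\le Y$, we get
\[
\dot Y+\Gamma_+\varphi(x)\le\kappa Y+at\beta\V-\tfrac32at\|\dot x\|^2 .
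\]
Add $a$ times \eqref{virial}, in which $F(z)=F^*$.
\end{proof}

The last term of \eqref{dE} would be nonpositive if $\theta(t)$ belonged to
$\Lambda$. This need not be so. The proof below shows that it is nearly true after
averaging over the intervals $[k^2,(k+1)^2]$.

\begin{theorem}\label{thm:rate}
Let $x$ be a bounded trajectory of \eqref{MITS}, and let Assumption \ref{A1} hold.
\begin{enumerate}
\item[(i)] $\V(t)=O(1/t^2\beta(t))$. In particular, $u_0(x(t))=O(1/t^2\beta(t))$ and
$\|\dot x(t)\|=O(1/t)$.
\item[(ii)] $\int_1^\infty\Gamma_+(t)\varphi(x(t))\,dt<\infty$, and $\E_z(t)$ has a
finite limit for every cluster point $z$.
\item[(iii)] If $\limsup_{t\to\infty}t\dot\beta/\beta<\alpha-3$, then
$\int_1^\infty t\beta\V\,dt<\infty$ and $\V(t)=o(1/t^2\beta(t))$. In particular,
$\|\dot x(t)\|=o(1/t)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a cluster point $z$. For $k\ge1$ let $t_k:=k^2$ and $J_k:=[t_k,t_{k+1}]$, and
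write $B_k,\V_k,Y_k$ for the values at $t_k$. Put
\[
\kappa_k:=\int_{J_k}\kappa\,dt,\qquad A_k:=\int_{J_k}t\beta\,dt,\qquad
\vartheta^k:=\frac1{A_k}\int_{J_k}t\beta\,\theta\,dt\in\Delta^m .
\]
We have $1/k\le\ln(t_{k+1}/t_k)\le2/k$. Hence \eqref{doubling} and the monotonicity
of $\V$ give
\begin{equation}\label{window}
\begin{gathered}
\frac{B_k}k\le A_k\le\frac{CB_k}k,\qquad
B_{k+1}-B_k\le C\Big(\frac1k+\kappa_k\Big)B_k,\\
t^2\|\dot x(t)\|^2\le2Y(t)\le CY_k\quad\text{for }t\in J_k .
\end{gathered}
\end{equation}

\emph{Step 1: the averaged weights are almost multipliers.} Let $\|z'-z\|\le1$.
On $J_k$ we have $|G_{z'}|\le C(1+\sqrt{Y_k})\le C\sqrt{B_k}$. Integrate
\eqref{virial} for $z'$ over $J_k$ and use $\W\ge F^*$:
\[
A_k\ip{\vartheta^k}{F^*-F(z')}\le C\sqrt{B_k}+CY_k/k .
\]
Since $A_k\ge B_k/k$ and $B_k\ge\beta(1)k^4$, it follows that
$\ip{\vartheta^k}{F(z')-F^*}\ge-C(1/k+\V_k)$. Lemma \ref{lem:mult}, applied at $z$,
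provides $\mu^k\in\Lambda$ and $\varepsilon_k\in[0,1]$ with
\begin{equation}\label{eps}
\vartheta^k\ge(1-\varepsilon_k)\mu^k,\qquad\varepsilon_k\le C\sqrt{1/k+\V_k}.
\end{equation}
The vector $\W-F^*$ is nonnegative and nonincreasing, so
\begin{equation}\label{avg}
\int_{J_k}t\beta\ip{\theta}{\W-F^*}dt\ge A_k\ip{\vartheta^k}{\W(t_{k+1})-F^*}
\ge(1-\varepsilon_k)A_k\V_{k+1}.
\end{equation}

\emph{Step 2: a recursion.} Integrating \eqref{dE} over $J_k$ and using
\eqref{window} and \eqref{avg}, we obtain
\[
\E_z(t_{k+1})-\E_z(t_k)+\int_{J_k}\Gamma_+\varphi(x)\,dt
\le C\Big(\kappa_k+\frac{\varepsilon_k}k\Big)Y_k+\frac{C_1B_k}{k}(\V_k-\V_{k+1})
\]
with a fixed constant $C_1$. The last term telescopes up to a small error:
\begin{align*}
\frac{B_k}k(\V_k-\V_{k+1})&=\frac{Y_k-Y_{k+1}+(B_{k+1}-B_k)\V_{k+1}}k\\
&\le\frac{Y_k}k-\frac{Y_{k+1}}{k+1}+C\Big(\frac1{k^2}+\kappa_k\Big)Y_k .
\end{align*}
Set $H_k:=1+\E_z(t_k)+C_1Y_k/k$. Since $Y_k\le CH_k$, we arrive at
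\begin{equation}\label{rec}
H_{k+1}+\int_{J_k}\Gamma_+\varphi(x)\,dt\le(1+C\omega_k)H_k,\qquad
\omega_k:=\kappa_k+\frac{\varepsilon_k}k+\frac1{k^2}.
\end{equation}

\emph{Step 3: bootstrap.} As $\V_k\to0$, \eqref{eps} gives $\varepsilon_k\to0$.
Hence $\sum_{l\le k}\omega_l=o(\ln k)$, and \eqref{rec} yields $H_k=O(k)$. Then
$\V_k\le CH_k/B_k=O(k^{-3})$. Returning to \eqref{eps}, we find
$\varepsilon_k=O(k^{-1/2})$, so $\sum_k\omega_k<\infty$. Now \eqref{rec} shows that
$H_k$ is bounded, that it converges, and that $\Gamma_+\varphi(x)$ is integrable.
By \eqref{window}, $Y$ is bounded. Together with \eqref{dom}, this proves (i).

Since $Y_k/k\to0$, the sequence $\E_z(t_k)$ converges. Moreover, \eqref{dE} and (i)
give $\dot\E_z\le C(\kappa+1/t)$. Thus
$\E_z(t_{k+1})-o(1)\le\E_z(t)\le\E_z(t_k)+o(1)$ for $t\in J_k$. This completes (ii).

\emph{Step 4: proof of (iii).} For large $t$ we now have $\Gamma\ge ct\beta$ with
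$c>0$, and $\dot B\le at\beta$. By (ii), $t\beta\varphi(x)$ is integrable. By
\eqref{dY} and $Y\ge0$, so is $t\|\dot x\|^2$. Hence
$\int_1^\infty Y(s)s^{-1}ds<\infty$. Finally, \eqref{doubling} and the monotonicity
of $\V$ give $Y(t)\le C\int_{t/2}^tY(s)s^{-1}ds\to0$.
\end{proof}

\subsection{Trajectory convergence analysis}
With Theorem \ref{thm:rate}(ii) in hand, we can compare two cluster points as in
Jang--Ryu \cite{JR}; see also \cite{BFN,Yin}.

\begin{theorem}\label{thm:conv}
Under Assumption \ref{A1}, every bounded trajectory of \eqref{MITS} converges to a
weakly Pareto optimal point $x^*$.
\end{theorem}
\begin{proof}
Let $z_1,z_2$ be cluster points and
$h(t):=\frac12\|x(t)-z_1\|^2-\frac12\|x(t)-z_2\|^2$. Then
$t\dot h+ah=(\E_{z_1}-\E_{z_2})/a$ has a finite limit. The identity
$t^ah(t)=h(1)+\int_1^ts^{a-1}(s\dot h+ah)\,ds$ shows that $h$ converges. Its limit
equals both $-\frac12\|z_1-z_2\|^2$ and $\frac12\|z_1-z_2\|^2$, so $z_1=z_2$.
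Optimality was shown in Lemma \ref{lem:limit}.
\end{proof}

\subsection{Convergence of the individual objectives}
The energy $\V$ controls each essential objective. In addition, the maximum in
\eqref{char} acts as a dry friction on the differences $f_i-f_j$, and dry friction
is known to stop a motion in finite time \cite{AAC}.

\begin{theorem}\label{thm:comp}
Let $x$ be a bounded trajectory with limit $x^*$, and let Assumption \ref{A1} hold.
\begin{enumerate}
\item[(i)] If $f_i$ is essential at $x^*$, then for all $t\ge1$,
\[
|f_i(x(t))-f_i(x^*)|\le\frac{\V(t)}{c_i},\qquad
|\ip{\nabla f_i(x^*)}{x(t)-x^*}|\le\frac{\V(t)}{c_i}.
\]
Both quantities are therefore $O(1/t^2\beta(t))$.
\item[(ii)] If all objectives are essential at $x^*$, then
$F(x(t))-F(x^*)=u_0(x(t))\mathbf 1$ for all large $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Fix $t$, put $w:=\W(t)-F^*\ge0$, and choose $\mu\in\Lambda$ with
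$\ip{\mu}{w}=\V(t)$. Let $\ell_j:=\ip{\nabla f_j(x^*)}{x(t)-x^*}$. By convexity,
$\ell_j\le f_j(x(t))-f_j(x^*)\le w_j$ for every $j$. Since $\sum_j\mu_j\ell_j=0$,
we get $\mu_i\ell_i\ge-\sum_{j\ne i}\mu_jw_j\ge-\V(t)$. Also $\mu_iw_i\le\V(t)$.
Both claims follow from $\mu_i\ge c_i$.

(ii) We may assume $m\ge2$. Fix $\mu\in\Lambda$. The gradients $\nabla f_i(x^*)$
are affinely independent. Otherwise we could move $\mu$ along an affine dependence
until a coordinate vanishes, and some objective would not be essential.

Let $D(x)$ be the matrix with rows $(\nabla f_i(x)-\nabla f_m(x))^\top$, $i<m$. On
a small closed ball around $x^*$ it has full row rank. There, the orthogonal
projection $P:=D^\top(DD^\top)^{-1}D$ onto its row space is Lipschitz in $x$, and
$\|P(x)v\|\le C\|D(x)v\|$ for all $v$. For large $t$, put
\[
v:=P(x)\dot x,\qquad\nu_i:=\ip{\nabla f_i(x)}{\dot x},\qquad
g_\mu:=\sum_i\mu_i\nabla f_i(x).
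\]
The vector $g-g_\mu$ lies in the range of $P(x)$. So by \eqref{char}, for some $c>0$,
\[
\ip{g-g_\mu}{v}=\ip{g-g_\mu}{\dot x}=\max_i\nu_i-\ip{\mu}{\nu}
\ge\big(\min_i\mu_i\big)\big(\max_i\nu_i-\min_i\nu_i\big)\ge c\|v\| .
\]
Since $\|\frac d{dt}P(x(t))\|\le C\|\dot x\|$, we obtain almost everywhere
\[
\frac12\frac d{dt}\|v\|^2\le C\|\dot x\|^2\|v\|-\frac\alpha t\|v\|^2-\beta\ip{g}{v}
\le-\beta\Big(c-\|g_\mu\|-\frac{C\|\dot x\|^2}{\beta}\Big)\|v\| .
\]
Both $g_\mu$ and $\|\dot x\|^2/\beta$ tend to zero. For large $t$ the right side is
thus at most $-\frac12c\beta(1)\|v\|$, so $v$ reaches zero in finite time and stays
there. From then on, all the functions $f_i(x(t))$ have the same derivative.
Integrating up to infinity gives $F(x(t))-F^*=\varphi(x(t))\mathbf 1$. Taking
$z=x^*$ in the definition of $u_0$ and using \eqref{dom}, we get
$\varphi(x(t))=u_0(x(t))$.
\end{proof}

\subsection{Faster convergence and finite length}
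Let $A(t):=\int_1^ts\beta(s)\,ds$. In this subsection we need more of $\beta$.

\begin{assum}\label{A2}
$\limsup_{t\to\infty}t\dot\beta/\beta<\alpha-3$, and there is $\eta>0$ such that
$\Omega(t)A(t)\ge(\frac32+\eta)t$ for all large $t$.
\end{assum}

This holds if $t\dot\beta/\beta\to p<\alpha-3$, for instance if $\beta(t)=t^p$ with
$0\le p<\alpha-3$. Indeed, l'H\^opital's rule then gives $A/B\to1/(p+2)$, and so
$\Omega A/t\to(\alpha+p/2)/(p+2)>\frac32$.

The next lemma shows that a trajectory is self-contracted, in the sense of
\cite{DDDL}, up to an error governed by
\[
e(s):=s^2\|\dot x(s)\|^2+s\int_s^\infty\|\dot x(\tau)\|^2d\tau .
\]
The exchange of integrals in its proof is adapted from \cite[Lemma 4.2]{Yin}.

\begin{lemma}\label{lem:sc}
Let $x$ be a bounded trajectory, and let Assumption \ref{A2} hold. Then
$\int_1^\infty t\|\dot x\|^2dt<\infty$, and there are $s_0,K\ge1$ such that, for
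$s_0\le s\le t\le T$,
\begin{align}
\|x(t)-x(T)\|&\le\|x(s)-x(T)\|+K\sqrt{e(s)},\label{sc1}\\
\int_s^T\tau\|\dot x\|^2d\tau&\le K\big(\|x(s)-x(T)\|^2+e(s)\big).\label{sc2}
\end{align}
\end{lemma}
\begin{proof}
Let $z:=x(T)$, so that $F(z)\le\W(T)\le\W(t)$. By \eqref{energy},
$\W_i(\sigma)-f_i(z)\ge\int_\sigma^t\Omega\|\dot x\|^2d\tau$ for $\sigma\le t$.
Insert this in \eqref{virial}, integrate over $[s,t]$ and apply Fubini's theorem:
\[
G_z(t)-G_z(s)\le\int_s^t\Big[\tfrac32\tau-\Omega(\tau)\big(A(\tau)-A(s)\big)\Big]
\|\dot x\|^2d\tau .
\]
For $s_0$ large, Assumption \ref{A2} turns this into
\begin{equation}\label{Gineq}
G_z(t)+\eta\int_s^t\tau\|\dot x\|^2d\tau\le G_z(s)+A(s)\int_s^t\Omega\|\dot x\|^2d\tau .
\end{equation}
Note that $G_z(T)=0$. Taking $s=s_0$ and $t=T\to\infty$ gives the first claim, by
Lemma \ref{lem:limit} and the boundedness of $x$.

For $\tau\ge s$ we have $A(s)\Omega(\tau)\le Cs^2\beta(s)/(\tau\beta(\tau))\le Cs$.
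Hence the right side of \eqref{Gineq} is at most $\frac a2R^2$, where
$R:=\|x(s)-z\|+C\sqrt{e(s)}$. The choice $t=T$ gives \eqref{sc2}. Finally,
$h:=\frac12\|x-z\|^2$ satisfies $t\dot h+ah=G_z\le\frac a2R^2$ on $[s,T]$. So
$t^a(h-R^2/2)$ is nonincreasing there. It is nonpositive at $s$, which gives
\eqref{sc1}.
\end{proof}

We now use the mean-width method of Manselli--Pucci \cite{MP} and \cite{DDDL}, with
a relaxed angle condition as in \cite{DDD}. It is applied only at selected times,
where the error $e(s)$ is negligible.

\begin{lemma}\label{lem:width}
Under the hypotheses of Lemma \ref{lem:sc},
$\sum_{j\ge0}\big(\int_{2^j}^{2^{j+1}}t\|\dot x\|^2dt\big)^{1/2}<\infty$.
\end{lemma}
\begin{proof}
We may take $s_0$ to be a power of $2$. Let $N$ be a power of $2$ with
$\ln N\ge48n^2K^3$. Put $T_j:=s_0N^j$ and
$M_j:=\int_{T_j}^{T_{j+1}}t\|\dot x\|^2dt$. It suffices to prove
$\sum_j\sqrt{M_j}<\infty$.

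\emph{Step 1: dominant indices.} Call $j$ \emph{dominant} if $M_l\le2^{|l-j|}M_j$
for all $l\ge0$. Given $k$, let $j$ maximize $2^{-|j-k|}M_j$; such a $j$ exists
because $(M_j)$ is bounded. By the triangle inequality $j$ is dominant, and
$M_k\le2^{-|j-k|}M_j$. Therefore
$\sum_k\sqrt{M_k}\le6\sum_{j\text{ dominant}}\sqrt{M_j}$.

\emph{Step 2: separation.} Let $j\ge1$ be dominant, with $M_j>0$. By Fubini's
theorem,
\begin{align*}
\int_{T_{j-1}}^{T_j}e(s)\frac{ds}s
&\le M_{j-1}+\int_{T_{j-1}}^\infty\min\{\tau,T_j\}\|\dot x\|^2d\tau\\
&\le2M_{j-1}+\sum_{l\ge0}N^{-l}M_{j+l}\le6M_j .
\end{align*}
So some $s\in[T_{j-1},T_j]$ has $e(s)\le6M_j/\ln N$. Put $\delta:=\sqrt{M_j/(2K)}$
and $\epsilon:=K\sqrt{e(s)}$. By \eqref{sc2} and the choice of $N$,
\[
\|x(T)-x(s)\|\ge\delta\quad\text{for all }T\ge T_{j+1},\qquad\epsilon\le\frac\delta{2n}.
\]

\emph{Step 3: a cone.} Let $T_{j+1}\le t\le T$, $w':=x(t)-x(s)$ and $w:=x(T)-x(s)$.
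Squaring \eqref{sc1} gives
\[
2\ip{w'}{w}\ge\|w'\|^2-\epsilon^2-2\epsilon\|w\|\ge-\|w'\|\|w\|/n .
\]
Thus the unit vectors $w/\|w\|$, for $T\ge T_{j+1}$, have pairwise inner products
at least $-1/(2n)$. By Carath\'eodory's theorem, a point of their convex hull is a
combination of $n+1$ of them, with weights $\pi_l$. Its squared norm is at least
\[
\sum_l\pi_l^2-\frac1{2n}\Big(1-\sum_l\pi_l^2\Big)\ge\frac1{2n+2}=:\rho^2 .
\]
Let $v$ be the normalized point of least norm in the closed convex hull. Then
$\ip{v}{w}\ge\rho\|w\|$ for all the vectors $w$ above. Hence every unit vector $u$
with $\|u+v\|\le\rho/2$ satisfies
\[
\ip{u}{x(T)}\le\ip{u}{x(s)}-\rho\delta/2\qquad\text{for all }T\ge T_{j+1}.
\]

\emph{Step 4: summation.} Let $S_j$ be the average of $\sup_{T\ge T_j}\ip{u}{x(T)}$
over the unit sphere. For each $u$ this supremum is nonincreasing in $j$, and
$(S_j)$ is bounded. The measure of the cap in Step 3 is positive and depends only
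on $n$. Therefore $\sqrt{M_j}\le C(S_{j-1}-S_{j+1})$ for all dominant $j\ge1$. The
right side is summable.
\end{proof}

It remains to pass from the velocity to the objectives. The difficulty is that the
weights may keep switching between different multipliers. The window estimate in
the first step below is similar to \cite[Lemma 4.5]{Huang}, but it keeps the
dependence on the comparison point.

\begin{theorem}\label{thm:length}
Under Assumption \ref{A2}, every bounded trajectory of \eqref{MITS} satisfies
\[
\int_1^\infty\sqrt{\beta(t)\V(t)}\,dt<\infty .
\]
In particular, it has finite length, $\sqrt{\beta\,u_0(x)}$ is integrable, and
$\sqrt{\beta\,|f_i(x)-f_i(x^*)|}$ is integrable for every essential $f_i$.
\end{theorem}
\begin{proof}
In this proof, for $j\ge3$, put $p_j:=x(2^j)$, $B_j:=B(2^j)$, $\W^j:=\W(2^j)$ and
$r_j:=(\int_{2^{j-3}}^{2^j}t\|\dot x\|^2dt)^{1/2}$. By Lemma \ref{lem:width},
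$\sum_jr_j<\infty$. By the Cauchy--Schwarz inequality, the length of $x$ on
$[2^{j-3},2^j]$ is at most $Cr_j$. Hence $\sum_j\|p_{j+1}-p_j\|<\infty$.

\emph{Step 1: a window estimate.} Choose $s\in[2^{j-3},2^{j-2}]$ and
$t\in[2^{j-1},2^j]$ with $s\|\dot x(s)\|\le Cr_j$ and $t\|\dot x(t)\|\le Cr_j$. For
every $z$, both $G_z(s)$ and $G_z(t)$ differ from $\frac a2\|p_j-z\|^2$ by at most
$Cr_j(r_j+\|z-p_j\|)$. Let $\vartheta^j$ be the average of $\theta$ over $[s,t]$
with weight $\tau\beta(\tau)$. The total weight is at least $B_j/C$. Integrating
\eqref{virial} over $[s,t]$, where $\W\ge\W^j$, gives
\begin{equation}\label{Q}
B_j\ip{\vartheta^j}{\W^j-F(z)}\le Cr_j\big(r_j+\|z-p_j\|\big)\qquad\text{for all }z\in\R^n .
\end{equation}

\emph{Step 2: finitely many multipliers suffice.} By \eqref{Q} and \eqref{Lambda},
all cluster points of $(\vartheta^j)$ lie in $\Lambda$. The relatively open sets
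$\{\vartheta\in\Delta^m:\vartheta_i>\mu_i/2\text{ whenever }\mu_i>0\}$, with
$\mu\in\Lambda$, cover the compact set $\Lambda$. So there is a finite set
$\Lambda_0\subseteq\Lambda$ such that each large $j$ satisfies
$\vartheta^j\ge\mu/2$ for some $\mu\in\Lambda_0$.

Fix $\mu\in\Lambda_0$. Put $\Phi_j:=\ip{\mu}{\W^j-F^*}$, which decreases to $0$, and
$I:=\{j:\vartheta^j\ge\mu/2\}$. For $j\in I$ and $l\ge j$ we have
$0\le\W^j-\W^l\le\W^j-F(p_l)$. Thus \eqref{Q} with $z=p_l$ yields
\begin{equation}\label{drop}
B_j(\Phi_j-\Phi_l)\le C\big(r_j+\|p_l-p_j\|\big)^2 .
\end{equation}

\emph{Step 3: summation over the levels of $\Phi$.} For $\nu\in\mathbb Z$, let
$I_\nu:=\{j\in I:2^{-\nu-1}<\Phi_j\le2^{-\nu}\}$, a finite set. If it is nonempty,
let $j_\nu$ be its largest element, and let $l_\nu$ be the first index with
$\Phi_{l_\nu}\le2^{-\nu-2}$. Then $\Phi_{j_\nu}-\Phi_{l_\nu}\ge2^{-\nu-2}$. From
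$B_{j+1}\ge4B_j$ and \eqref{drop},
\[
\sum_{j\in I_\nu}\sqrt{B_j\Phi_j}\le2\sqrt{B_{j_\nu}2^{-\nu}}
\le C\Big(r_{j_\nu}+\sum_{j_\nu\le k<l_\nu}\|p_{k+1}-p_k\|\Big).
\]
The indices $j_\nu$ are distinct. An index $k$ in the last sum satisfies
$2^{-\nu-2}<\Phi_k\le2^{-\nu}$, so it occurs for at most two values of $\nu$.
Therefore $\sum_{j\in I}\sqrt{B_j\Phi_j}<\infty$.

Since $\V(2^j)\le\Phi_j$ and $\Lambda_0$ is finite, $\sum_j\sqrt{Y(2^j)}<\infty$.
Now $\sqrt{\beta\V}=\sqrt Y/t$, and $Y\le CY(2^j)$ on $[2^j,2^{j+1}]$. This proves
the first claim. The others follow from \eqref{dom} and Theorem \ref{thm:comp}(i).
\end{proof}

\section{Inertial proximal point method}\label{sec:algo}
Given $x_0,x_1\in\R^n$ and $\beta_k>0$, the method of \cite{Yin} reads, for $k\ge1$,
\begin{equation}\label{MIPP}
\left\{\begin{aligned}
y_k&=x_k+\gamma_k(x_k-x_{k-1}),\quad\gamma_k=\frac{k-1}{k+a},\quad
\lambda_k=\frac{k\beta_k}{k+a},\\
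x_{k+1}&=\operatorname*{argmin}_{z\in\R^n}\Big\{\max_{i\in[m]}\big(f_i(z)-f_i(x_k)\big)
+\frac1{2\lambda_k}\|z-y_k\|^2\Big\}.
\end{aligned}\right.\tag{MIPP}
\end{equation}
We assume that
\begin{equation}\label{Hb}
\lambda_k\le\lambda_{k+1},\qquad(k+1)^2\beta_{k+1}\le k(k+a)\beta_k .
\end{equation}
In \cite{Yin} the second relation is required to be an equality. The first then
holds automatically, because $\lambda_{k+1}/\lambda_k=(k+a)^2/((k+1)(k+a+1))$ and
$a\ge2$. On the other hand, \cite{Yin} allows nonsmooth objectives, whereas we use
smoothness through Lemma \ref{lem:mult}.

\begin{theorem}\label{thm:MIPP}
Let \eqref{Hb} hold, and let $\{x_k\}$ be a bounded sequence generated by
\eqref{MIPP}. Then $x_k$ converges to a weakly Pareto optimal point $x^*$, and
\[
u_0(x_k)\le\varphi(x_k)=O(1/k^2\beta_k),\qquad\|x_k-x_{k-1}\|=O(1/k).
\]
If $f_i$ is essential at $x^*$, then $|f_i(x_k)-f_i(x^*)|=O(1/k^2\beta_k)$.
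Moreover, $f_i(x_k)-f_i(x^*)=\min_j(f_j(x_k)-f_j(x^*))$ for all large $k$.
\end{theorem}
\begin{proof}
Put $D_k:=\max_i(f_i(x_{k+1})-f_i(x_k))$. By the optimality condition, there is
$\theta^k\in\Delta^m$, supported on the indices that attain $D_k$, such that
\[
\xi_k:=(y_k-x_{k+1})/\lambda_k=\sum_i\theta_i^k\nabla f_i(x_{k+1}).
\]
By convexity,
\begin{equation}\label{cvx}
\ip{\theta^k}{F(x_{k+1})-F(z)}\le\ip{\xi_k}{x_{k+1}-z}\qquad\text{for all }z .
\end{equation}

\emph{Step 1: limit values.} For $k\ge2$ let
$q_k:=\|x_k-x_{k-1}\|^2/(2\lambda_{k-1})$ and $\W^k:=F(x_k)+q_k\mathbf 1$. Taking
$z=x_k$ in \eqref{cvx} gives
\[
D_k\le\ip{\xi_k}{x_{k+1}-x_k}
=\frac{\|y_k-x_k\|^2}{2\lambda_k}-q_{k+1}-\frac{\lambda_k}2\|\xi_k\|^2 .
\]
Since $\lambda_{k-1}\le\lambda_k$, it follows that
\begin{equation}\label{dW}
\W^{k+1}\le\W^k-\Big((1-\gamma_k^2)q_k+\frac{\lambda_k}2\|\xi_k\|^2\Big)\mathbf 1 .
\end{equation}
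Hence $\W^k$ decreases to some $F^*$, $\xi_k\to0$, and $\liminf q_k=0$ because
$\sum(1-\gamma_k^2)=\infty$. Every cluster point $z$ satisfies $0\in\mathcal C(z)$,
so it is weakly Pareto optimal. Also $F(z)=F^*-c\mathbf 1$, where $c$ is the limit
of $q_k$ along the corresponding subsequence. Some cluster point has $c=0$, and its
weak optimality excludes $c>0$ for all the others. Thus $q_k\to0$ and
$F(x_k)\to F^*$.

Define $\Lambda$ and $\varphi$ from $F^*$, and put
$\V_k:=\varphi(x_k)+q_k=\min_{\mu\in\Lambda}\ip{\mu}{\W^k-F^*}$. By \eqref{dW},
$\V_k\downarrow0$ and $\|\xi_k\|\le C\sqrt{\V_k}$.

\emph{Step 2: the rate.} Fix a cluster point $z$. For $\|z'-z\|\le1$, \eqref{cvx}
gives $\ip{\theta^k}{F(z')-F^*}\ge-q_{k+1}-C\|\xi_k\|\ge-C\sqrt{\V_k}$. By
Lemma \ref{lem:mult},
\begin{equation}\label{epsk}
\theta^k\ge(1-\varepsilon_k)\mu^k,\qquad\mu^k\in\Lambda,\qquad
0\le\varepsilon_k\le\min\{1,C\V_k^{1/4}\}.
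\end{equation}
Let $v_k:=a(x_k-z)+(k-1)(x_k-x_{k-1})$ and
$\E_k(z):=k^2\beta_k\varphi(x_k)+\frac12\|v_k\|^2$. We have
$v_{k+1}-v_k=-k\beta_k\xi_k$. So by \eqref{cvx},
\begin{align*}
\tfrac12\|v_{k+1}\|^2-\tfrac12\|v_k\|^2&\le-k\beta_k\ip{\xi_k}{v_{k+1}}\\
&\le-ak\beta_k\ip{\theta^k}{F(x_{k+1})-F^*}-k^2\beta_kD_k .
\end{align*}
Since $\varphi\ge0$ and $\varphi(x_{k+1})-\varphi(x_k)\le D_k$, \eqref{Hb} gives
\[
(k+1)^2\beta_{k+1}\varphi(x_{k+1})-k^2\beta_k\varphi(x_k)
\le ak\beta_k\varphi(x_{k+1})+k^2\beta_kD_k .
\]
Adding these inequalities and using \eqref{epsk}, we obtain
\[
\E_{k+1}(z)-\E_k(z)\le ak\beta_k\big(\V_{k+1}-\ip{\theta^k}{\W^{k+1}-F^*}\big)
\le a\varepsilon_kk\beta_k\V_k .
\]
By \eqref{Hb}, $\lambda_{k-1}\le\beta_k\le C\lambda_{k-1}$. Also
$(k-1)\|x_k-x_{k-1}\|\le\|v_k\|+C$. Hence $k^2\beta_k\V_k\le C(1+\E_k(z))$, and
\[
1+\E_{k+1}(z)\le(1+C\varepsilon_k/k)(1+\E_k(z)).
\]
As $\varepsilon_k\to0$, this gives $\E_k(z)=O(k)$. Then $\V_k=O(1/k)$ and
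$\varepsilon_k=O(k^{-1/4})$. So $\sum\varepsilon_k/k<\infty$, the sequence
$\E_k(z)$ converges, and $\V_k=O(1/k^2\beta_k)$. This implies both displayed rates
of the theorem.

\emph{Step 3: convergence.} For cluster points $z_1,z_2$, put
$h_k:=\frac12\|x_k-z_1\|^2-\frac12\|x_k-z_2\|^2$ and $b_k:=a/(k-1+a)$. Expanding the
squares gives
\[
h_k=(1-b_k)h_{k-1}+b_k\big(\E_k(z_1)-\E_k(z_2)\big)/a^2 .
\]
Since $\sum b_k=\infty$, the sequence $h_k$ converges. As in
Theorem \ref{thm:conv}, $z_1=z_2$.

\emph{Step 4: essential objectives.} If $f_i$ is essential, then
$-q_k\le f_i(x_k)-f_i(x^*)\le\V_k/c_i$, which gives its rate. By \eqref{epsk},
$\theta_i^l>0$ for all large $l$. Hence
$f_i(x_{l+1})-f_i(x_l)=D_l\ge f_j(x_{l+1})-f_j(x_l)$ for every $j$. Summing over
$l\ge k$ proves the last claim.
\end{proof}

\section{Sharpness of the results}\label{sec:sharp}
We build the objectives around a prescribed trajectory. Describing a decay law by
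the functions that the gap can dominate follows the study of gradient flows by
Siegel--Wojtowytsch \cite{SW}.

\begin{theorem}\label{thm:sharp}
Let Assumption \ref{A1} hold. Let $b_1,\dots,b_m\in\R^d$ and $\mu\in\Delta^m$
satisfy $\sum_i\mu_ib_i=0$. Let $\psi,\zeta:[1,\infty)\to[0,\infty)$ be
nonincreasing, with $\int_1^\infty\sqrt{\beta\psi}\,dt<\infty$ and $\zeta(t)\to0$.
Then there are convex functions $f_i$ on $\R^{d+1}$ with Lipschitz gradients and
$\nabla f_i(0)=(b_i,0)$, and a trajectory of \eqref{MITS} with $\dot x(1)=0$ and
$x(t)\to0$, such that for all $t\ge1$,
\begin{gather*}
u_0(x(t))\ge\min_i\big(f_i(x(t))-f_i(0)\big)\ge\psi(t),\\
f_i(x(t))-f_i(0)\ge\zeta(t)\quad\text{whenever }\mu_i=0 .
\end{gather*}
\end{theorem}
\begin{proof}
Put $c:=4^{-\alpha-1}$. For $j\ge0$, put $T_j:=2^j$, $B_j:=B(T_j)$ and
\[
r_j:=c^{-1}\Big(\sqrt{B_j\psi(T_j)}+\sqrt{\zeta(T_j)}-\sqrt{\zeta(T_{j+1})}+2^{-j}\Big).
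\]
By \eqref{doubling}, $\sqrt{B_j\psi(T_j)}\le C\int_{T_j/2}^{T_j}\sqrt{\beta\psi}\,dt$
for $j\ge1$. Hence $\sum_jr_j<\infty$. Let $\chi$ be continuous, equal to $1$ on
$[0,8]$, affine on $[8,16]$ and zero afterwards. Define
\begin{gather*}
q(t):=\sum_{j\ge0}\frac{r_j}{B_j}\chi(t/T_j),\qquad
v(t):=t^{-\alpha}\int_1^t\tau^\alpha\beta(\tau)q(\tau)\,d\tau,\\
s(t):=\int_t^\infty v(\tau)\,d\tau .
\end{gather*}
The function $q$ is positive, constant on $[1,8]$, and decreases to $0$. By
Fubini's theorem and \eqref{doubling},
$s(1)=a^{-1}\int_1^\infty\tau\beta q\,d\tau\le C\sum_jr_j<\infty$. So $s$ decreases
strictly to $0$, and $\dot s(1)=0$.

Define a convex function $h:\R\to\R$ by $h=0$ on $(-\infty,0]$, $h'(s(t)):=q(t)$,
and $h':=q(1)$ on $[s(1),\infty)$. By construction,
$\ddot s+\frac\alpha t\dot s+\beta h'(s)=0$. Restricting the integral that defines
$v$ to $[t/4,t/2]$ gives
\begin{equation}\label{vlow}
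v(t)\ge c\,t\,\beta(t/4)\,q(t/2)\qquad\text{for }t\ge4 .
\end{equation}
Only indices with $8T_j\le t\le16T_j$ contribute to $\dot q(t)$. Hence
$|\dot q(t)|\le2q(t/2)/t\le Cv(t)$ for almost all $t\ge8$. Thus $h'$ is Lipschitz.

On $[4T_j,8T_j]$ we have $q\ge r_j/B_j$ and, by \eqref{vlow}, $v\ge4cr_j/T_j$. For
$t\in[T_j,T_{j+1}]$ it follows that
\[
h(s(t))=\int_t^\infty qv\,d\tau\ge\frac{16cr_j^2}{B_j}\ge\psi(t),\qquad
s(t)\ge16c\sum_{l\ge j}r_l\ge\sqrt{\zeta(t)} .
\]
For $(y,\sigma)\in\R^d\times\R$, set $f_i(y,\sigma):=\ip{b_i}{y}+h(\sigma)$ if
$\mu_i>0$, and $f_i(y,\sigma):=\ip{b_i}{y}+h(\sigma)+\sigma^2$ if $\mu_i=0$. Since
$s\dot s\le0$, the curve $x(t):=(0,s(t))$ satisfies \eqref{char} with
$\theta\equiv\mu$. It has all the required properties.
\end{proof}

An objective fails to be essential exactly when some multiplier gives it weight
zero. Theorems \ref{thm:length} and \ref{thm:sharp} therefore give the following.

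\begin{corollary}\label{cor:law}
Let Assumption \ref{A2} hold, let $m\ge2$, and let $\psi:[1,\infty)\to[0,\infty)$ be
nonincreasing. Consider all problems \eqref{MOP} and all their bounded trajectories.
\begin{enumerate}
\item[(i)] The bound $u_0(x(t))\ge\psi(t)$ for all $t$ is possible if and only if
$\int_1^\infty\sqrt{\beta\psi}\,dt<\infty$. The same holds for the bound
$f_i(x(t))-f_i(x^*)\ge\psi(t)$ with $f_i$ essential.
\item[(ii)] With $f_i$ not essential, the latter bound is possible if and only if
$\psi(t)\to0$.
\end{enumerate}
\end{corollary}

For example, let $\beta(t)=t^p$ with $0\le p<\alpha-3$, and let $r\ge0$. The merit
function can stay above $t^{-2-p}(1+\ln t)^{-r}$ exactly when $r>2$.

\begin{remark}
For each $\beta$ satisfying Assumption \ref{A1}, the rate in
Theorem \ref{thm:rate} cannot be improved by any factor $\omega(t)\to\infty$.
Choose $t_j\to\infty$ with $\sum_j\omega(t_j)^{-1/4}<\infty$, and let
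$\psi(t):=\sum_{j:\,t_j\ge t}\omega(t_j)^{-1/2}/B(t_j)$. Then
$\int_1^\infty\sqrt{\beta\psi}\,dt\le\sum_j\omega(t_j)^{-1/4}$. So
Theorem \ref{thm:sharp} gives a trajectory with
$\omega(t_j)B(t_j)u_0(x(t_j))\to\infty$.
\end{remark}

\begin{remark}
The exponent $\alpha-3$ is also sharp, by known examples with $m=1$. Let $p\ge0$,
$r:=1+p/2$ and $\alpha':=1+(\alpha-1)/r$. If $X$ solves
$\ddot X+\frac{\alpha'}t\dot X+\nabla f_1(X)=0$, then $x(t):=X(t^r/r)$ solves
\eqref{MITS} with $\beta(t)=t^p$.

For $p>\alpha-3$ we have $\alpha'<3$. In that range Morteza
\cite[Theorem 1.1]{Mor} constructs a convex $f_1$ on $\R^2$ with Lipschitz gradient
and a bounded trajectory that does not converge. So Theorem \ref{thm:conv} fails.

For $p=\alpha-3$ we have $\alpha'=3$. Here Ryu \cite[Theorem 2.1]{Ryu} constructs a
convex $C^1$ function on $\R^2$ with a convergent trajectory of infinite length.
The proof of Theorem \ref{thm:length} uses only $C^1$ regularity, and in that class
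the theorem fails at $p=\alpha-3$.
\end{remark}

\section{Conclusion}\label{sec:con}
Measuring the gap with the KKT multipliers of the limit gives \eqref{MITS} and
\eqref{MIPP} a nonnegative Lyapunov function. For bounded trajectories, the
single-objective growth condition on the time scaling is then sufficient. The
accelerated rate is guaranteed for an individual objective precisely when that
objective is essential, and under Assumption \ref{A2} the possible decay is
described exactly by the integrability of $\sqrt{\beta\psi}$. We do not know
whether Theorem \ref{thm:length} needs the second half of Assumption \ref{A2}, or
whether Theorem \ref{thm:MIPP} holds for nonsmooth objectives.

\end{document}
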